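# A Primal Proof of Convergence for Semi-Discrete Robust Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobs, Patel, Bhattacharya and Pati estimate a Kullback–Leibler relaxed Wasserstein divergence by stochastic sub-gradient ascent, and their main theorem bounds the expected error of the estimate. Their proof first establishes strong duality and then locates a bounded dual maximizer. We give a short proof that needs neither step. The assignments made by the algorithm form a transport plan, and its last iterate records how far that plan is from the intended marginal. Correcting the marginal gives the error bound, with smaller constants and with no density assumption on the sampled measure. The dual formula follows from the same calculation.

## 1 Introduction

Suppose that we observe $Y_1,\dots,Y_n\in\mathbb R^m$ and want to compare their empirical measure $P_n$ with a distribution $P$ that is available only through a simulator. A few outliers can dominate the Wasserstein distance $W_2(P,P_n)$. One remedy is to let the observations be reweighted, at a price, before any mass is moved. Write $\mathcal P_2(\mathbb R^m)$ for the probability measures with finite second moment.

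**Definition 1.1** (Le et al., 2021; Jacobs et al., 2026). For $P\in\mathcal P_2(\mathbb R^m)$ and $\lambda>0$, the robust semi-constrained Wasserstein-2 divergence is
$$
\ell_\lambda(P_n,P)=\inf_{Q\ll P_n}\Big[\frac1\lambda \mathrm{KL}(Q,P_n)+W_2^2(P,Q)\Big]. \tag{1}
$$

Jacobs et al. (2026) base a method for simulation based inference on this quantity. Their main guarantee, Theorem 4.1, says that $s$ steps of stochastic sub-gradient ascent (SGA) estimate (1) with expected error $\tilde O(\sqrt{n/s})$. It rests on their Theorem 3.1, a dual formula for (1). We prove both theorems and keep their numbering.

**Proof selection.** The standard analysis of SGA, which they follow, tracks the distance from the iterate to a dual maximizer $g^*$. Three facts are needed before it can begin: there is no duality gap, $g^*$ exists, and $g^*$ has small norm. They obtain these from Kantorovich duality, Sion's minimax theorem, a coercivity estimate, and differentiation of the dual objective over Laguerre cells.

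We track the norm of the iterate itself and compare the output directly with (1), so the error bound requires none of the three facts. It uses Jensen's inequality, a coupling of two distributions on $[n]=\{1,\dots,n\}$, and the orthogonality of martingale differences.

**Our contributions.**

1. In Section 2, we record two elementary properties of (1).
2. In Section 3, we bound the expected output of SGA from below by the cost of the plan that it generates. This yields the dual formula for every $P\in\mathcal P_2(\mathbb R^m)$.
3. In Section 4, we deduce the convergence guarantee from the same lower bound, without using the dual formula. Jacobs et al. state this guarantee for arbitrary $P$ of bounded support, although their proof invokes absolute continuity. Our proof covers the statement as written.

All proofs are in Appendix A. They allow repeated observations, which occur in bootstrap samples.

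**Related work.** Duality for transport with relaxed marginals is developed by Liero et al. (2018), and its semi-discrete form by Bourne et al. (2018). Genevay et al. (2016) apply stochastic ascent to semi-discrete transport. Genans (2026) analyzes an unbalanced version with entropic regularization and a $\chi^2$ penalty on the discrete marginal.

The mechanism behind our proof is well known in constrained optimization. A dual iterate accumulates constraint violations, and telescoping its squared norm controls the averaged primal decisions; see Nedić and Ozdaglar (2009), Neely (2014) and Li et al. (2020). Agrawal and Devanur (2015) and Balseiro et al. (2020) give primal-dual analyses that allow a convex penalty on the average allocation. The closest argument is Neely's drift-plus-penalty analysis, which balances the terminal squared norm against a Lagrange multiplier that is assumed to exist. We balance it against the cost of correcting a marginal, in the spirit of the rounding step of Altschuler et al. (2017). The idea of proving a duality theorem by running an online algorithm appears in Freund and Schapire (1999).

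From Jacobs et al. we retain the Gibbs variational identity and the splitting of the error into a bias and a martingale; for the latter, see also Lan et al. (2012). We use their coercivity argument only for the attainment claim in Theorem 3.1. These steps are proved below.

## 2 Properties of $\ell_\lambda$

Fix $P\in\mathcal P_2(\mathbb R^m)$ and $\lambda>0$. Write $\ell=\ell_\lambda(P_n,P)$ and $c_j(x)=\|x-Y_j\|_2^2$. Let $\Delta$ be the set of probability vectors on $[n]$, with vertices $e_1,\dots,e_n$. For $w\in\Delta$, put
$$
Q_w=\sum_j w_j\delta_{Y_j},\qquad T(w)=W_2^2(P,Q_w),\qquad K(w)=\frac1\lambda\sum_j w_j\log(nw_j).
$$
Both $T$ and $K$ are finite and nonnegative, and $K$ is convex and continuous. In this notation,
$$
T(w)=\inf_{X\sim P,\;J\sim w}\mathbb E\,c_J(X),\qquad \ell=\inf_{w\in\Delta}\,[T(w)+K(w)], \tag{2}
$$
where the first infimum is over joint laws of $(X,J)$. The minimizers of (1) are the measures $Q_w$ for which $w$ minimizes $T+K$. For distinct observations these statements are just the definitions; Appendix A.1 checks them for repeated observations.

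For $g\in\mathbb R^n$, define
$$
p_j(g)=\frac{e^{-\lambda g_j}}{\sum_k e^{-\lambda g_k}},\qquad
h(x,g)=\min_j\,\big(c_j(x)-g_j\big)-\frac1\lambda\log\Big(\frac1n\sum_k e^{-\lambda g_k}\Big),
$$
and let $H(g)=\mathbb E_{X\sim P}\,h(X,g)$. Jacobs et al. call the integrand $h_1$.

**Lemma 2.1** (Weak duality). *For all $x\in\mathbb R^m$, $g\in\mathbb R^n$, $j\in[n]$ and $w\in\Delta$,*
$$
h(x,g)+\tfrac1\lambda\mathrm{KL}(w,p(g))\le c_j(x)+K(w)+\langle g,w-e_j\rangle, \tag{3}
$$
*with equality when $j$ minimizes $c_j(x)-g_j$. Consequently,*
$$
H(g)+\tfrac1\lambda\mathrm{KL}(w,p(g))\le T(w)+K(w), \tag{4}
$$
*and $H(g)\le\ell$.*

The second property gives the price of changing the weights.

**Lemma 2.2** (Correcting a marginal). *The function $T$ is continuous on $\Delta$. If $c_j\le D^2$ holds $P$-almost surely for every $j$, then*
$$
T(w)\le T(q)+\frac{D^2}{2}\|w-q\|_1\qquad\text{for all } w,q\in\Delta. \tag{5}
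$$

## 3 Algorithm for divergence approximation

### 3.1 The dual formula

The algorithm is motivated by the fact that the bound $H\le\ell$ is attained.

**Theorem 3.1.** *For every $P\in\mathcal P_2(\mathbb R^m)$ and $\lambda>0$,*
$$
\ell_\lambda(P_n,P)=\max_{g\in\mathbb R^n}\mathbb E_{X\sim P}\,h(X,g).
$$
*If $g^*$ is any maximizer, then $Q_{p(g^*)}$ is the unique minimizer in (1).*

**Algorithm 1** (SGA; Jacobs et al., 2026). Take deterministic step sizes $\gamma_1,\dots,\gamma_s>0$ and independent samples $X_1,\dots,X_s\sim P$. Put $\Gamma=\sum_t\gamma_t$ and $V=\sum_t\gamma_t^2$.

1. Set $g^0=0$.
2. For $t=1,\dots,s$, let $J_t$ minimize $c_j(X_t)-g^{t-1}_j$ over $j$, with any fixed measurable rule for ties. Set
$$
p^t=p(g^{t-1}),\qquad g^t=g^{t-1}+\gamma_t\,(p^t-e_{J_t}).
$$
3. Return $\displaystyle \hat x=\frac1\Gamma\sum_{t=1}^s\gamma_t\,h(X_t,g^{t-1})$.

Jacobs et al. use $\gamma_t=B\sqrt{n/t}$ for a scale parameter $B>0$.

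### 3.2 From the iterates to a transport plan

At step $t$, the algorithm sends $X_t$ to $Y_{J_t}$ and proposes the weights $p^t$. On average, the assignments form a plan with some marginal $\bar q$, and the proposals have some mean $\bar p$. The expected last iterate is exactly $\Gamma(\bar p-\bar q)$. This leads to the inequality from which both theorems follow.

**Lemma 3.2** (The plan generated by SGA). *For any step sizes in Algorithm 1, there are deterministic $\bar p,\bar q\in\Delta$ such that*
$$
\mathbb E\,\hat x\ \ge\ T(\bar q)+K(\bar p)+\frac\Gamma2\|\bar p-\bar q\|_2^2-\frac V\Gamma. \tag{6}
$$

If $\bar p=\bar q$, the first two terms sum to at least $\ell$. Otherwise, the quadratic term pays for the correction in (5), up to an error of order $1/\Gamma$.

## 4 Convergence guarantee for SGA

**Theorem 4.1.** *Let $\lambda>0$. Suppose that $X\sim P$ satisfies $\|X-Y_j\|_2\le D$ almost surely for every $j$. Then Algorithm 1 satisfies*
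$$
\mathbb E\,|\hat x-\ell_\lambda(P_n,P)|\le\frac1\Gamma\Big(\frac{nD^4}{8}+V+\frac{D^2}{2}\sqrt V\Big). \tag{7}
$$
*In particular, for $\gamma_t=B\sqrt{n/t}$ with any $B>0$,*
$$
\mathbb E\,|\hat x-\ell_\lambda(P_n,P)|\le\frac{D^2}{2}\sqrt{\frac{1+\log s}{s}}+\sqrt{\frac ns}\Big(\frac{D^4}{8B}+B(1+\log s)\Big). \tag{8}
$$
*In fixed dimension $m$, the running time is $O(ns)$.*

Jacobs et al. assume that $P$ and the observations lie in a set of diameter at most $D$ containing the origin, which implies our hypothesis. For $B\in\{1,D^2\}$, their bound is
$$
3D^2\sqrt{\frac{1+\log s}{s}}+\sqrt{\frac ns}\Big(\frac{D^4}{2B}+2B(1+\log s)\Big).
$$
Each term of (8) is at most half of the corresponding term here, so their theorem follows in full. Taking $s=\lceil n/\epsilon^2\rceil$ for $0<\epsilon\le 1$ recovers their expected error $\tilde O(\epsilon)$ in time $O(n^2/\epsilon^2)$.

## 5 Conclusions

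SGA constructs the transport plan needed to bound its own error, so its convergence can be proved before anything is known about dual optimizers. Strong duality is then a limiting case of the same calculation. The gains are a shorter argument, smaller constants and the removal of absolute continuity; the order of the rate is unchanged. As in the original theorem, the bound concerns the averaged value $\hat x$, and it gives no guarantee for the final weights $p(g^s)$.

## A Proofs of the results

### A.1 Proofs for Section 2

**Repeated observations in (2).** Given a coupling $(X,Y)$ of $P$ and $Q_w$, draw $J$ from $\{j:Y_j=Y\}$ with probabilities proportional to $w_j$. Then $J\sim w$ and $Y_J=Y$. Conversely, if $X\sim P$ and $J\sim w$, then $(X,Y_J)$ is such a coupling. This gives the formula for $T$.

The probability measures $Q\ll P_n$ are exactly the $Q_w$. By convexity, $K$ is minimized over $\{w:Q_w=Q\}$ by dividing the mass of each atom equally among its indices, and the minimum is $\lambda^{-1}\mathrm{KL}(Q,P_n)$. This gives the formula for $\ell$ and the description of its minimizers.

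**Proof of Lemma 2.1.** By the definition of $p(g)$,
$$
K(w)-\frac1\lambda\mathrm{KL}(w,p(g))
=\frac1\lambda\sum_k w_k\log\big(np_k(g)\big)
=-\langle g,w\rangle-\frac1\lambda\log\Big(\frac1n\sum_k e^{-\lambda g_k}\Big).
$$
Thus (3) is a rearrangement of $\min_k(c_k(x)-g_k)\le c_j(x)-g_j$, with the same equality case.

Apply (3) at $(x,j)=(X,J)$, where $X\sim P$ and $J\sim w$. The inner product has mean zero, so taking expectations and then the infimum over joint laws gives (4). Dropping the nonnegative KL term and taking the infimum over $w$ gives $H(g)\le\ell$. ∎

**Proof of Lemma 2.2.** We use the usual maximal coupling. Put $\delta=\frac12\|w-q\|_1$ and assume $\delta>0$. Given $(X,J)$ with $X\sim P$ and $J\sim q$, keep the label $J$ with probability $\min(1,w_J/q_J)$. Otherwise, replace it by an independent draw from $(w-q)_+/\delta$.

Replacement has probability $\sum_j(q_j-w_j)_+=\delta$, so the new label has law $\min(w,q)+(w-q)_+=w$. If all costs lie in $[0,D^2]$, the expected cost increases by at most $D^2\delta$. This proves (5).

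For general $P$, the same construction and Minkowski's inequality give
$$
\sqrt{T(w)}\le\sqrt{T(q)}+\sqrt\delta\,\max_{i,j}\|Y_i-Y_j\|_2.
$$
Exchanging $w$ and $q$ shows that $T$ is continuous. ∎

### A.2 Proofs for Section 3

For fixed step sizes the iterates are bounded, so the expectations below are finite. Since $g^{t-1}$ depends only on $X_1,\dots,X_{t-1}$,
$$
\mathbb E\big[h(X_t,g^{t-1})\mid X_1,\dots,X_{t-1}\big]=H(g^{t-1}). \tag{9}
$$

**Proof of Lemma 3.2.** Let $v^t=p^t-e_{J_t}$, and note that $\|v^t\|_2^2\le\|p^t\|_2^2+1\le2$. The equality case of (3), with $w=p^t$ and $j=J_t$, reads
$$
h(X_t,g^{t-1})=c_{J_t}(X_t)+K(p^t)+\langle g^{t-1},v^t\rangle.
$$
Taking squared norms in $g^t=g^{t-1}+\gamma_tv^t$ gives
$$
\gamma_t\langle g^{t-1},v^t\rangle\ge\tfrac12\|g^t\|_2^2-\tfrac12\|g^{t-1}\|_2^2-\gamma_t^2.
$$
Summing over $t$ and using $g^0=0$, we obtain
$$
\hat x\ge\sum_{t=1}^s\frac{\gamma_t}{\Gamma}\big[c_{J_t}(X_t)+K(p^t)\big]+\frac{\|g^s\|_2^2}{2\Gamma}-\frac V\Gamma. \tag{10}
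$$

Draw a time $\tau$ independently of the samples, with $\Pr(\tau=t)=\gamma_t/\Gamma$. The sum in (10) has expectation $\mathbb E\,c_{J_\tau}(X_\tau)+\mathbb E K(p^\tau)$. Let $\bar q$ be the law of $J_\tau$ and let $\bar p=\mathbb E\,p^\tau$. Then $X_\tau\sim P$, and
$$
\mathbb E\,g^s=\sum_t\gamma_t\,\mathbb E\,v^t=\Gamma(\bar p-\bar q).
$$
By (2) and Jensen's inequality,
$$
\mathbb E\,c_{J_\tau}(X_\tau)\ge T(\bar q),\qquad
\mathbb E K(p^\tau)\ge K(\bar p),\qquad
\mathbb E\|g^s\|_2^2\ge\Gamma^2\|\bar p-\bar q\|_2^2.
$$
Taking expectations in (10) gives (6). ∎

**Proof of Theorem 3.1.** Use the constant steps $\gamma_t=s^{-1/2}$, so that $\Gamma=\sqrt s$ and $V=1$. Lemma 2.1, (9) and Lemma 3.2 give $\bar p_s,\bar q_s\in\Delta$ with
$$
\ell\ \ge\ \sup H\ \ge\ \mathbb E\,\hat x\ \ge\ T(\bar q_s)+K(\bar p_s)+\frac{\sqrt s}{2}\|\bar p_s-\bar q_s\|_2^2-\frac1{\sqrt s}.
$$
Since $T,K\ge0$ and $\ell<\infty$, this forces $\bar p_s-\bar q_s\to0$ as $s\to\infty$. Along a subsequence, both vectors converge to some $w^*\in\Delta$. By continuity,
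$$
\ell\ge\sup H\ge T(w^*)+K(w^*)\ge\ell.
$$
Hence $\sup H=\ell$, and $w^*$ minimizes $T+K$.

For attainment, note that $H$ is unchanged by adding a constant to every coordinate, and that $|H(g)-H(g')|\le2\|g-g'\|_\infty$. We may therefore restrict to the closed set $\{g:\min_j g_j=0\}$. In the definition of $h$, bound the minimum using a largest coordinate of $g$, and use $\sum_k e^{-\lambda g_k}\ge1$. This gives
$$
H(g)\le\max_j\mathbb E\,c_j(X)-\|g\|_\infty+\frac{\log n}{\lambda}
$$
on that set, so $H$ attains its supremum.

Finally, let $g^*$ be any maximizer of $H$ and let $w$ be any minimizer of $T+K$. Then (4) gives $\mathrm{KL}(w,p(g^*))\le0$, so $w=p(g^*)$. Since a minimizer exists, $Q_{p(g^*)}$ is the unique minimizer in (1). ∎

### A.3 Proof for Section 4

**Proof of Theorem 4.1.** Let $\bar p,\bar q$ be as in Lemma 3.2, and put $d=\bar p-\bar q$. By (2) and (5),
$$
\ell\le T(\bar p)+K(\bar p)\le T(\bar q)+K(\bar p)+\frac{D^2}{2}\|d\|_1.
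$$
Subtracting (6) and maximizing the quadratic in each $|d_j|$ gives
$$
\ell-\mathbb E\,\hat x\ \le\ \frac V\Gamma+\sum_{j=1}^n\Big(\frac{D^2}{2}|d_j|-\frac\Gamma2d_j^2\Big)\ \le\ \frac V\Gamma+\frac{nD^4}{8\Gamma}. \tag{11}
$$

To pass to the absolute error, put $\bar H=\Gamma^{-1}\sum_t\gamma_tH(g^{t-1})$. Lemma 2.1 gives $\bar H\le\ell$, and (9) gives $\mathbb E\bar H=\mathbb E\,\hat x$. Therefore
$$
\mathbb E|\hat x-\ell|\le(\ell-\mathbb E\,\hat x)+\mathbb E|\hat x-\bar H|. \tag{12}
$$
For $P$-almost every $x$ and every $g$,
$$
-\max_jg_j\ \le\ \min_j\big(c_j(x)-g_j\big)\ \le\ D^2-\max_jg_j.
$$
Given the past, $h(X_t,g^{t-1})$ thus lies in an interval of length $D^2$, so its conditional variance is at most $D^4/4$. By (9), the differences $h(X_t,g^{t-1})-H(g^{t-1})$ are orthogonal in $L^2$. Hence
$$
\mathbb E|\hat x-\bar H|\le\big(\mathbb E(\hat x-\bar H)^2\big)^{1/2}\le\frac{D^2\sqrt V}{2\Gamma}.
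$$
Together with (11) and (12), this proves (7).

For $\gamma_t=B\sqrt{n/t}$, we have $\Gamma\ge s\gamma_s=B\sqrt{ns}$ and $V\le nB^2(1+\log s)$, which gives (8). Each iteration computes $n$ squared distances and $n$ exponentials and performs $O(n)$ further operations, so the total time is $O(ns)$. ∎
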